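# WHAT DOES ASYNCHRONOUS ONLINE ADMM MINIMIZE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The asynchronous online ADMM of Matamoros has sublinear regret with respect to the solution of a consensus problem. We ask which problem it actually solves. For nondegenerate Markovian node activity, we show that it solves a monotone variational inequality in which consensus is not enforced. For quadratic regularizers, the operator is an explicit matrix, which is transposed when the schedule is run backwards. Reversible schedules therefore give $O(\sqrt T)$ regret on an explicit penalized objective. For instance, with no regularizer, drawing $n$ out of $N$ nodes per slot turns the consensus constraint into a penalty of weight $\rho n(n-1)/(N-n)$. In contrast, for i.i.d. activity, a large enough domain and any nonzero Lipschitz regularizer, such as the $\ell_1$ norm, no penalty at all describes the algorithm, unless two nodes are never active together.

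***Index Terms*—** ADMM, online learning, partial participation, implicit regularization, monotone operators.

## 1. INTRODUCTION

Networks of sensors or mobile devices often learn from data streams while only some of their nodes can be reached. The alternating direction method of multipliers (ADMM) [2] and its online version [3] are natural tools for such networks, because the multipliers enforce agreement with a finite penalty parameter. Asynchronous variants retain this property by keeping extra state. Either the master remembers the contributions of idle nodes [4, 5], or each group of nodes has its own multipliers [6].

The algorithm of Matamoros [1] is lighter. Each node holds one multiplier, and the master uses only the messages of the current slot. Its $O(\sqrt T)$ regret bound charges each node its own cost at its own action, and the consensus constraints are left for future work. Sun, Shen and Tao [7] later reported an instability, called dual drift, in related federated methods, and modified the updates to reduce it.

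For primal methods, it is known that an algorithm may solve a surrogate problem. Examples are decentralized gradient descent with a constant step [8] and federated methods with local updates [9]. Charles and Rush [10] exhibit local costs for which federated averaging follows a non-conservative field. Baillon, Combettes and Cominetti [11] prove that the cycles of periodic projections admit no variational characterization.

In this paper, we determine the problem solved by the algorithm in [1]. To our knowledge, this has not been done for an ADMM whose master discards the idle multipliers. Unlike [1], we bound the regret against all action profiles, including those that violate consensus, and this identifies the limit of the iterates. Unlike in [10], the obstruction to an objective does not involve the local costs, and it arises for every regularizer in a broad class. The proofs combine monotone operator theory [12] with the Poisson equation technique of stochastic approximation [13].

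## 2. SYSTEM MODEL

There are $N\ge2$ nodes and a master. In slot $t=0,\dots,T-1$, node $i$ plays $x_{i,t}\in\mathcal X\subset\mathbb R^m$ and has cost function $f_{i,t}:\mathbb R^m\to\mathbb R$. For a profile $x=(x_1,\dots,x_N)$, let $F_t(x)=\sum_i f_{i,t}(x_i)$. Matrices and vectors indexed by the nodes act blockwise on profiles, and norms are Euclidean. The intended problem is

$$\min_{x\in\mathcal X^N,\,z}\ \sum_{t=0}^{T-1}\big(F_t(x)+h(z)\big)\quad\text{s.t.}\quad x_i=z\ \ \forall i. \tag{1}$$

### 2.1. Asynchronous online ADMM: Review

Let $\mathcal A_t$ be the set of active nodes, and let $\bar t_i$ be the last slot before $t$ in which node $i$ was active ($-1$ if there is none). Put $g_{i,t}=\sum_{l=\bar t_i+1}^t f_{i,l}$, and let $w_{i,t}$ be the last consensus value received by node $i$. For $i\in\mathcal A_t$, the updates are

$$x_{i,t+1}=\operatorname*{argmin}_{u\in\mathcal X}\ g_{i,t}(u)+\lambda_{i,t}^\top u+\frac\rho2\|u-w_{i,t}\|^2+\frac\eta2\|u-x_{i,t}\|^2, \tag{2}$$

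$$z_{t+1}=\operatorname*{argmin}_z\ h(z)-z^\top\sum_{j\in\mathcal A_t}\lambda_{j,t}+\frac\rho2\sum_{j\in\mathcal A_t}\|x_{j,t+1}-z\|^2, \tag{3}$$

$$\lambda_{i,t+1}=\lambda_{i,t}+\rho(x_{i,t+1}-z_{t+1}),\qquad w_{i,t+1}=z_{t+1}. \tag{4}$$

Idle nodes keep their variables, all variables start at zero, and $z_{t+1}=0$ if $\mathcal A_t=\emptyset$. As in the analysis of [1], $\rho>0$ is fixed and $\eta=\sqrt T$. The value $w_{i,t}$ is written $z_{\bar t_i}$ in [1]. We read it as the value broadcast in slot $\bar t_i$, since idle nodes receive nothing.

### 2.2. Asynchronous operation

We let $\mathcal A_t$ be a function of $\sigma_t$, where $(\sigma_t)_{t\in\mathbb Z}$ is a stationary irreducible Markov chain with finitely many states. This covers bursty outages, finite batteries and periodic schedules with a random phase. For i.i.d. schedules we take $\sigma_t=\mathcal A_t$.

We write $\mathbf 1_t$ for the indicator vector of $\mathcal A_t$, and set $D_t=\operatorname{diag}(\mathbf 1_t)$ and $\Pi=\mathbb E D_0=\operatorname{diag}(p_i)$.

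### 2.3. Frozen operation

Since $\eta$ is large, the actions move much more slowly than the multipliers. This suggests holding the actions fixed. Let $\Phi_{\mathcal A_t}(\lambda,y)$ be the multiplier profile returned by (3)–(4) when $\lambda_t=\lambda$ and $x_{t+1}=y$.

**Definition 1.** *A frozen solution at $y\in(\mathbb R^m)^N$ is a square-integrable process $\Lambda_t=\varphi(\sigma_{t-1},\sigma_{t-2},\dots)$ such that $\Lambda_{t+1}=\Phi_{\mathcal A_t}(\Lambda_t,y)$. Its price is $\mathbb E[D_0\Lambda_1]$. The set of prices at $y$ is denoted by $\mathcal K(y)$.*

Idle multipliers do not change, so by stationarity the price also equals $\mathbb E[D_0\Lambda_0]$. The operator $\mathcal K$ depends only on $h$, $\rho$ and the schedule.

## 3. THE PROBLEM SOLVED BY THE ALGORITHM

The following conditions are in force throughout.

**Assumption 1.**

*(a) The set $\mathcal X$ is compact and convex, and contains $0$. The costs are convex and fixed in advance, and their subgradients on $\mathcal X$ are bounded by some $L_x$.*

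*(b) $h(z)=\frac\theta2\|z\|^2+h_0(z)$, where $\theta\ge0$, $h_0$ is convex and Lipschitz, and $h_0\ge h_0(0)=0$.*

*(c) The possible values of $\mathbf 1_t$ span $\mathbb R^N$.*

Condition (b) includes the ridge, $\ell_1$ and elastic net regularizers. Condition (c) excludes the synchronous schedule. It holds in both asynchronous scenarios of [1]: energy harvesting with activity probability $0<p<1$, and random scheduling.

Below, $C$ denotes constants that depend only on $N,m,\mathcal X,L_x,h,\rho$ and the schedule.

### 3.1. Regret Analysis

**Theorem 1.** *The operator $\mathcal K$ is maximal monotone and has nonempty values. For all $y\in\mathcal X^N$ and $k\in\mathcal K(y)$,*

$$\mathbb E\sum_{t=0}^{T-1}\big(F_t(x_t)-F_t(y)+\langle k,x_t-y\rangle\big)\le CT^{3/4}. \tag{5}$$

*Proof.* See Appendix A. □

**Corollary 1.** *Let $F_t=F$ be time-invariant and $\mu$-strongly convex. There is a unique profile $x^\infty$ that minimizes $F+\langle k,\cdot\rangle$ over $\mathcal X^N$ for some $k\in\mathcal K(x^\infty)$, and*

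$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|x_t-x^\infty\|^2\le \frac{2C}{\mu}\,T^{-1/4}.$$

*Moreover, every $y\in\mathcal X^N$ equals $x^\infty$ for the costs*

$$f_i(u)=\frac\mu2\|u-y_i\|^2-k_i^\top u,\qquad k\in\mathcal K(y). \tag{6}$$

*Proof.* Let $\iota$ be the convex indicator of $\mathcal X^N$. The operator $\partial(F+\iota)+\mathcal K$ is maximal monotone, because both terms are and $\mathcal K$ has full domain. It is also strongly monotone, so it has exactly one zero $x^\infty$ [12]. Strong convexity gives

$$F(x)-F(x^\infty)+\langle k,x-x^\infty\rangle\ge\frac\mu2\|x-x^\infty\|^2\quad\text{on }\mathcal X^N,$$

and we apply (5). For the costs (6), $F+\langle k,\cdot\rangle$ is minimized at $y$. □

Hence, for every $\rho$ and every $h$ and schedule allowed by Assumption 1, the accumulated disagreement between nodes can grow linearly in $T$.

### 3.2. Quadratic regularizers

Define the symmetric matrices

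$$P_t=\frac{\mathbf 1_t\mathbf 1_t^\top}{|\mathcal A_t|+\theta/\rho},\qquad B_t=I-P_t,\qquad G_t=D_t-P_t,$$

with $P_t=0$ if $\mathcal A_t=\emptyset$. Let $B_{t:s}=B_tB_{t-1}\cdots B_s$, which is $I$ if $t<s$.

**Theorem 2.** *Let $h_0=0$. Then $\mathcal K(y)=\{Ky\}$, where*

$$K=\rho\,\mathbb E G_0+\rho\sum_{s\ge1}\mathbb E\,[G_sB_{s-1:1}G_0]. \tag{7}$$

*(a) For all $y\in\mathcal X^N$,*

$$\mathbb E\sum_{t=0}^{T-1}\big(F_t(x_t)-F_t(y)+\langle Kx_t,x_t-y\rangle\big)\le C\sqrt T. \tag{8}$$

*(b) The time-reversed schedule has matrix $K^\top$. If $K$ is symmetric, in particular if the chain is reversible, then $\Psi_K(x)=\frac12\langle x,Kx\rangle$ is convex and*

$$\mathbb E\sum_{t=0}^{T-1}(F_t+\Psi_K)(x_t)-\min_{y\in\mathcal X^N}\sum_{t=0}^{T-1}(F_t+\Psi_K)(y)\le C\sqrt T. \tag{9}$$

*(c) For an i.i.d. schedule, $K=\rho(\Pi Q^{-1}\Pi-\Pi)$ with $Q=\mathbb EP_0$, and*

$$\Psi_K(x)=\min_\zeta\ \mathbb E\Big[h(\zeta)+\frac\rho2\sum_{i\in\mathcal A_0}\|x_i-\zeta\|^2\Big]\quad\text{s.t.}\quad \mathbb E[\zeta\mid i\in\mathcal A_0]=x_i\ \ \forall i, \tag{10}$$

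*where $\zeta$ ranges over the $\mathbb R^m$-valued functions of $\mathcal A_0$.*

*Proof.* See Appendix B. □

By (10), the master effectively chooses one consensus value for each active set. A node only has to agree with the average of the values it receives, and the augmentation term survives as a true cost. After scaling by $\Pi^{-1/2}$ on both sides, $K/\rho$ has the form of a resolvent mixture [14].

### 3.3. Existence of an objective

Formula (10) makes sense for any convex $h$, so one might expect it to describe the algorithm in general. The next result rules out this and every other candidate.

**Definition 2.** *An implicit penalty is a function $\Psi:\mathcal X^N\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that $x^\infty$ minimizes $F+\Psi$ over $\mathcal X^N$ for all time-invariant strongly convex costs.*

Neither convexity nor continuity is required of $\Psi$.

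**Theorem 3.**

*(a) If $h_0=0$ and $\mathcal X$ has nonempty interior, an implicit penalty exists if and only if $K=K^\top$.*

*(b) If $|\mathcal A_t|\le1$ always, then $\sum_i p_ih(x_i)$ is an implicit penalty.*

*(c) Let the schedule be i.i.d. with $\Pr(|\mathcal A_0|\ge2)>0$, and let $h$ be Lipschitz and not identically zero. There is $R_0$ such that no implicit penalty exists when $\mathcal X$ contains the ball of radius $R_0$ about $0$.*

*Proof.* See Appendix C. □

## 4. RESULTS AND DISCUSSION

The mechanism is easiest to see for $h=0$. Updates (3)–(4) force the *active* multipliers to sum to zero, whereas the optimal multipliers of (1) need only sum to zero over the whole network. The slots thus keep erasing part of the multipliers, and only a lasting disagreement can replenish them.

This is consistent with [1]. For $h=0$, $Ky=0$ at consensus profiles, so (8) recovers an expected regret of $O(\sqrt T)$ against (1). When $x^\infty$ is not a consensus profile, the inequality in the proof of Corollary 1 shows that $F(x^\infty)$ is strictly below the optimal value of (1) per slot. The regret of [1] is then negative and linear in $T$.

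Consider now $h=0$ and an i.i.d. schedule that is invariant under permutations of the nodes. Let $p_i=p$ and $\omega=\Pr(\mathcal A_0\ne\emptyset)$. Since $Q\mathbf 1=p\mathbf 1$ and $\operatorname{tr}Q=\omega$, the remaining eigenvalues of $Q$ equal $(\omega-p)/(N-1)$. With $\bar x$ the average action, we obtain

$$\Psi_K(x)=\frac\kappa2\sum_i\|x_i-\bar x\|^2,\qquad \kappa=\rho p\,\frac{Np-\omega}{\omega-p}.$$

This is the penalty that Hanzely and Richtárik [15] introduced deliberately for personalized federated learning. Energy harvesting corresponds to $\omega=1-(1-p)^N$. Drawing $n<N$ nodes uniformly in each slot gives

$$\kappa=\rho\,\frac{n(n-1)}{N-n}.$$

For fixed $\rho$, the coupling is therefore weak when $n\ll\sqrt N$ and strong when $n\gg\sqrt N$. It vanishes under random scheduling ($n=1$).

For $f_i(u)=\frac12\|u-c_i\|^2$ with $c_i\in\mathcal X$, the limit is $x_i^\infty=(c_i+\kappa\bar c)/(1+\kappa)$. With $N=100$ and $\rho=0.1$ as in [1], and ten nodes per slot, the nodes retain $10/11$ of the disagreement between their private minimizers.

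The order of the slots also matters. Let $N=3$ and $h=0$, and repeat the sets $\{1,2\},\{2,3\},\{1\},\{2\},\{3\}$. This schedule has bounded idle times, as required in [1]. The singletons reset the multipliers to zero. The first two slots then give $D_t\Lambda_{t+1}=\rho(-\alpha,\alpha,0)$ and $\rho(0,-\beta,\beta)$, where $\alpha=(y_2-y_1)/2$ and $\beta=(y_3-y_2-\alpha)/2$. Hence

$$K=\frac\rho{20}\begin{pmatrix}2&-2&0\\-3&5&-2\\1&-3&2\end{pmatrix},$$

and there is no implicit penalty. By Theorem 3(c), the same holds on large domains for $\ell_1$ regularization under energy harvesting.

To summarize, asynchrony replaces the constraints of (1) by the operator $\mathcal K$, which need not come from any objective. We have not tracked the dependence of $C$ on the network, and we do not know whether the exponent $3/4$ in (5) is optimal. Theorem 1 covers the elastic net and correlated schedules, but extending Theorem 3(c) to them remains open.

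## A. PROOF OF THEOREM 1

In all the appendices we divide $f_{i,t}$, $h$, $\lambda$ and $\eta$ by $\rho$. Thus $\rho=1$, and $\eta$ is a constant multiple of $\sqrt T$. We write $\mathbb E_t$ for the expectation given $(\sigma_s)_{s<t}$, which determines $x_t$, $w_t$ and $\lambda_t$. Let $a_t=\mathbf 1_t/(|\mathcal A_t|+\theta)$, with $a_t=0$ if $\mathcal A_t=\emptyset$.

Let $\lambda^+=\Phi_{\mathcal A_t}(\lambda,y)$, and let $z$ be the corresponding value of the master. Optimality in (3) reads

$$\lambda^+=\lambda+D_ty-\mathbf 1_tz,\qquad \mathbf 1_t^\top\lambda^+=\theta z+\xi,\qquad \xi\in\partial h_0(z). \tag{11}$$

Here $\|\xi\|\le C$, and $\xi=0$ in an empty slot. Solving for $z$ gives

$$\|z-a_t^\top(\lambda+y)\|\le C,\qquad \lambda^+=B_t\lambda+G_ty+a_t\xi. \tag{12}$$

Take a second input $(\lambda',y')$. Let $\delta=\lambda-\lambda'$, and let $\delta^+$ be the difference of the outputs. By (11) and the monotonicity of $\partial h$,

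$$\begin{aligned}\langle D_t\delta^+,y-y'\rangle&=\langle\delta^+,\delta^+-\delta\rangle+\langle\mathbf 1_t^\top\delta^+,z-z'\rangle\\&\ge\langle\delta^+,\delta^+-\delta\rangle\ \ge\ \tfrac12\|\delta^+\|^2-\tfrac12\|\delta\|^2.\end{aligned} \tag{13}$$

The first inequality also yields $\|\delta^+\|\le\|\delta\|+\|y-y'\|$.

**Lemma 1.** *For some $q<1$, $\mathbb E_s\|B_{t:s}\|\le Cq^{t-s}$ for all $t\ge s$. The idle times $t-\bar t_i$ have uniformly geometric tails. Furthermore,*

$$\|\lambda_t\|_{L^2}+\|w_t\|_{L^2}\le C,\qquad \|x_{t+1}-x_t\|_{L^2}\le C/\sqrt T.$$

*Proof.* Each $B_t$ is symmetric with spectrum in $[0,1]$. The equality $\|B_tv\|=\|v\|$ forces $\mathbf 1_t^\top v=0$ and $B_tv=v$. By Assumption 1(c), the product along any path that visits every state therefore has norm less than one.

By irreducibility, there is $n_0$ such that, from any state, the next $n_0$ slots visit every state with positive probability. There are finitely many such paths, so the Markov property gives the first claim. It also gives the second, because every node belongs to some active set. Since $\|B_{t:s}\|\le1$, all its moments decay geometrically.

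By (12),

$$\lambda_t=\sum_{s=0}^{t-1}B_{t-1:s+1}(G_sx_{s+1}+a_s\xi_s).$$

The terms in parentheses are bounded, so $\lambda_t$ and $z_t$ are bounded in $L^4$. Consequently,

$$\mathbb E\|w_{i,t}\|^2\le\sum_{s=0}^{t-1}\|z_{s+1}\|_{L^4}^2\Pr(\bar t_i=s)^{1/2}\le C.$$

Finally, compare the objective of (2) at $x_{i,t+1}$ and at $x_{i,t}$. Convexity gives

$$\tfrac\eta2\|x_{i,t+1}-x_{i,t}\|\le(t-\bar t_i)L_x+\|\lambda_{i,t}+x_{i,t}-w_{i,t}\|,$$

and the right-hand side is bounded in $L^2$. □

**Lemma 2.** *The operator $\mathcal K$ is maximal monotone with nonempty values. Every frozen solution at $y$ satisfies*

$$\Lambda_0=\sum_{s<0}B_{-1:s+1}(G_sy+a_s\xi_s),\qquad \|\Lambda_0\|_{L^2}\le C(1+\|y\|), \tag{14}$$

*where $\xi_s$ is its subgradient in (11).*

*Proof.* See Appendix A.1. □

Fix $y\in\mathcal X^N$. For a sequence of random profiles $v_t$, set

$$S(v_t)=\mathbb E\sum_{t=0}^{T-1}\langle v_t,x_t-y\rangle.$$

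We call the sequence *negligible* if $|S(v_t)|\le C\sqrt T$.

**Lemma 3.** *A sequence $v_t$ is negligible in each of the following cases:*

*(i) $\|v_t\|_{L^2}\le C/\sqrt T$;*

*(ii) $\mathbb E_tv_t=0$;*

*(iii) $v_t=\chi_{t+1}-\chi_t$ with $\|\chi_t\|_{L^2}\le C$;*

*(iv) $v_t=H(\sigma_t)$ or $v_t=H(\sigma_t)x_t$, where $H$ is profile-valued or matrix-valued, respectively, is bounded by $C$, and has mean zero.*

*Proof.* Cases (i) and (ii) are immediate. Case (iii) follows from summation by parts and Lemma 1.

For (iv), the Poisson equation $H(\sigma_t)=\hat H(\sigma_t)-\mathbb E_{t+1}\hat H(\sigma_{t+1})$ of a finite irreducible chain has a solution with $\max\|\hat H\|\le C\max\|H\|$. Writing $\hat H_t=\hat H(\sigma_t)$, we have

$$H(\sigma_t)x_t=(\hat H_tx_t-\hat H_{t+1}x_{t+1})+\hat H_{t+1}(x_{t+1}-x_t)+(\hat H_{t+1}-\mathbb E_{t+1}\hat H_{t+1})x_t.$$

These terms are of types (iii), (i) and (ii). The profile-valued case is the same with $x_t$ replaced by $1$. □

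**Lemma 4.** $\ \mathbb E\sum_{t=0}^{T-1}\big(F_t(x_t)-F_t(y)\big)+S(D_t\lambda_{t+1})\le C\sqrt T$.

*Proof.* For an active node, (4) gives

$$\lambda_{i,t}+x_{i,t+1}-w_{i,t}=\lambda_{i,t+1}+w_{i,t+1}-w_{i,t}.$$

Optimality in (2) and convexity therefore imply

$$\begin{aligned}&\sum_{i\in\mathcal A_t}\big(g_{i,t}(x_{i,t+1})-g_{i,t}(y_i)\big)+\langle D_t\lambda_{t+1}+w_{t+1}-w_t,\ x_{t+1}-y\rangle\\&\qquad\le\frac\eta2\big(\|x_t-y\|^2-\|x_{t+1}-y\|^2\big).\end{aligned}$$

By Lemma 1, replacing $x_{t+1}$ by $x_t$ on the left changes its expectation by at most $C/\sqrt T$. Now sum over $t$. The right-hand side telescopes, and $w_{t+1}-w_t$ is negligible.

As in [1], $x_{i,l}=x_{i,t}$ for $\bar t_i<l\le t$. The terms in $g_{i,t}$ thus add up to $\sum_t(F_t(x_t)-F_t(y))$, except for the slots after each node's last activation. These contribute at most $C$ in expectation. □

To prove (5), let $\Lambda$ be a frozen solution at $y$ with price $k$. This process may mix slowly, so we compare the algorithm with fresh copies of it on windows of length $b=\lceil T^{1/4}\rceil$. Define

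$$H(\sigma)=\frac1b\sum_{s=0}^{b-1}\mathbb E[D_s\Lambda_{s+1}\mid\sigma_0=\sigma].$$

This function has mean $k$. It is bounded by $C$, by (14) and the finiteness of the state space.

Fix $0\le t\le T-b$. Let $\sigma'_s=\sigma_s$ for $s\ge t$. Draw $(\sigma'_s)_{s<t}$ from the law of the past given $\sigma_t$, conditionally independently of the actual chain. By the Markov property, $\sigma'$ has the law of $\sigma$ and is conditionally independent of $x_t$ given $\sigma_t$.

Let $\Lambda'$ be the frozen solution evaluated along $\sigma'$. Summing (13) over the window gives

$$\mathbb E\sum_{s=t}^{t+b-1}\langle D_s(\lambda_{s+1}-\Lambda'_{s+1}),x_{s+1}-y\rangle\ge-\tfrac12\mathbb E\|\lambda_t-\Lambda'_t\|^2\ge-C.$$

Replace $x_{s+1}$ by $x_s$ in the terms with $\lambda$, and by $x_t$ in the terms with $\Lambda'$. By Lemma 1, this costs at most $Cb^2/\sqrt T$. Conditional independence then yields

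$$\frac1b\sum_{s=t}^{t+b-1}\mathbb E\langle D_s\lambda_{s+1},x_s-y\rangle\ge\mathbb E\langle H(\sigma_t),x_t-y\rangle-C\Big(\frac1b+\frac b{\sqrt T}\Big).$$

We sum over $t$. Each expectation is bounded by $C$ in absolute value, so the two ends of the horizon cost at most $Cb$. Since $H(\sigma_t)-k$ is negligible, we obtain

$$S(D_t\lambda_{t+1})\ge S(k)-CT^{3/4}.$$

Together with Lemma 4, this proves (5). □

### A.1. Proof of Lemma 2

Iterate (12) backwards. The remainder $B_{-1:-j}\Lambda_{-j}$ tends to zero in $L^1$, by Lemma 1 and the Cauchy–Schwarz inequality. This gives (14).

On the Hilbert space of square-integrable functions of $(\sigma_{-1},\sigma_{-2},\dots)$, define

$$\Gamma_y\varphi=\Phi_{\mathcal A_{-1}}\big(\varphi(\sigma_{-2},\sigma_{-3},\dots),y\big).$$

Frozen solutions are the fixed points of $\Gamma_y$, and the price $\mathbb E[D_{-1}\varphi]$ is a bounded linear function of $\varphi$. By (13) and stationarity,

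$$\|\Gamma_y\varphi-\Gamma_{y'}\varphi'\|_{L^2}\le\|\varphi-\varphi'\|_{L^2}+\|y-y'\|.$$

We use two standard facts about a nonexpansive map $\Gamma$ on a Hilbert space [12]. Its fixed points form a convex set. This set contains every weak limit of a sequence $\varphi_j$ with $\|\varphi_j-\Gamma\varphi_j\|\to0$ (Browder's demiclosedness principle).

For $0<\epsilon<1$, the contraction $\varphi\mapsto\Gamma_y((1-\epsilon)\varphi)$ has a fixed point $\varphi_\epsilon$. It satisfies (14) with each $B_s$ multiplied by $1-\epsilon$, so it is bounded uniformly in $\epsilon$. Thus $\|\varphi_\epsilon-\Gamma_y\varphi_\epsilon\|_{L^2}\to0$ as $\epsilon\to0$, and any weak cluster point is a frozen solution. Hence $\mathcal K(y)$ is nonempty and convex.

If $y_j\to y$, frozen solutions at $y_j$ are bounded approximate fixed points of $\Gamma_y$. The same argument shows that $\mathcal K$ has a closed graph. It is locally bounded by (14), and it is monotone by taking expectations in (13).

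For maximality, suppose that $(y,k)$ is monotonically related to the graph of $\mathcal K$ and that $k\notin\mathcal K(y)$. By separation, there is $v$ with $\langle k'-k,v\rangle<0$ for all $k'\in\mathcal K(y)$. However, any $k_\epsilon\in\mathcal K(y+\epsilon v)$ satisfies $\langle k_\epsilon-k,v\rangle\ge0$. A cluster point of $k_\epsilon$ as $\epsilon\downarrow0$ lies in $\mathcal K(y)$, which is a contradiction. □

## B. PROOF OF THEOREM 2

Here $\xi_s=0$, so (14) determines the frozen solution. Its price is $Ky$, with

$$K=\sum_{s\ge1}\mathbb E[D_sB_{s-1:1}G_0]. \tag{15}$$

Substituting $D_s=G_s+I-B_s$ and using $\sum_{s\ge1}(I-B_s)B_{s-1:1}=I$ gives (7).

*(a)* Let $M_t=\mathbb E_t\sum_{s\ge t}D_sB_{s-1:t}$. By Lemma 1 and the Markov property, this is a bounded function of $\sigma_{t-1}$. It satisfies $M_t=\mathbb E_t[D_t+M_{t+1}B_t]$, so (12) gives

$$\mathbb E_t[D_t\lambda_t]=\mathbb E_t\big[M_t\lambda_t-M_{t+1}\lambda_{t+1}+M_{t+1}G_tx_{t+1}\big].$$

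The matrix $M_{t+1}G_t$ is a function of $\sigma_t$, and its mean is $K$ by (15). Also, $D_t\lambda_{t+1}=D_t\lambda_t+\lambda_{t+1}-\lambda_t$. By Lemma 3, $D_t\lambda_{t+1}-Kx_t$ is therefore negligible, and Lemma 4 gives (8).

*(b)* All factors in (7) are symmetric, so transposition reverses their order. By stationarity, the result is (7) for the reversed chain. If $K$ is symmetric, monotonicity makes it positive semidefinite. Then $\Psi_K(x)-\Psi_K(y)\le\langle Kx,x-y\rangle$, and (9) follows from (8).

*(c)* Assumption 1(c) gives $0\prec Q\preceq I$. By independence, (15) becomes

$$K=\Pi\sum_{j\ge0}(I-Q)^j(\Pi-Q)=\Pi Q^{-1}\Pi-\Pi.$$

The constraints in (10) read $\mathbb E[\mathbf 1_0\zeta]=\Pi x$. Under them, the objective equals

$$\tfrac12\mathbb E\big[(|\mathcal A_0|+\theta)\|\zeta\|^2\big]-\tfrac12\langle x,\Pi x\rangle.$$

The choice $\zeta^\star=a_0^\top Q^{-1}\Pi x$ is feasible, and every feasible $\zeta$ satisfies

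$$\mathbb E\big[(|\mathcal A_0|+\theta)\langle\zeta^\star,\zeta\rangle\big]=\langle Q^{-1}\Pi x,\Pi x\rangle.$$

Thus $\zeta-\zeta^\star$ is orthogonal to $\zeta^\star$ for this weighted form. Hence $\zeta^\star$ is optimal, with value $\Psi_K(x)$. □

## C. PROOF OF THEOREM 3

If $\mathcal K=\partial\Psi$ for a convex $\Psi$, then $\Psi$ is an implicit penalty by the definition of $x^\infty$. Conversely, let $\Psi$ be an implicit penalty. Using the costs (6) and letting $\mu\downarrow0$, we find that $\Psi$ is finite and

$$\Psi(y')\ge\Psi(y)+\langle k,y'-y\rangle\qquad\text{for all }y,y'\in\mathcal X^N,\ k\in\mathcal K(y). \tag{16}$$

*(a)* If $K$ is symmetric, take $\Psi=\Psi_K$. Conversely, (16) makes $\Psi$ convex, with gradient $Ky$ almost everywhere in the interior of $\mathcal X^N$. Its mixed distributional derivatives commute, so $K=K^\top$.

*(b)* Choose any $s_i\in\partial h(y_i)$. By (11), the constant process $\Lambda_t=(s_i)_i$ is a frozen solution, with price $(p_is_i)_i$. Thus $\mathcal K$ contains the maximal monotone operator $\partial\sum_ip_ih(y_i)$, and so equals it.

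*(c)* Suppose that implicit penalties exist on domains containing arbitrarily large balls about $0$. Summing (16) around cycles shows that $\mathcal K$ is cyclically monotone. By Rockafellar's theorem [12], a maximal monotone operator with this property is the subdifferential of a proper convex function. Hence $\mathcal K=\partial\Psi$, and $\Psi$ is finite because $\mathcal K$ has full domain. We show that this is impossible.

*Step 1: decomposition of the price.* Since $h$ is Lipschitz, $\theta=0$. Let $K$ be the matrix of Theorem 2 for $h=0$, and define the square-integrable random vector

$$\ell=a_0+\sum_{s<0}(B_{-1:s+1}G_s)^\top a_0\in\mathbb R^N.$$

As $G_s\mathbf 1=0$, we have $\ell^\top\mathbf 1=1$ when $\mathcal A_0\ne\emptyset$. Otherwise $\ell=0$. By independence,

$$\bar\ell:=\mathbb E[\ell\mid\mathcal A_0]=a_0+(\Pi-Q)Q^{-1}a_0=\Pi Q^{-1}a_0.$$

Take any frozen solution at $y$, and let $Z$ be the value of the master in slot $0$. By (12) and (14),

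$$\|Z-\ell^\top y\|\le Y:=C\sum_{s<0}\|B_{-1:s+1}\|, \tag{17}$$

where $Y$ is almost surely finite and does not depend on $y$. Taking means in (12) gives $Q\,\mathbb E\Lambda_0=(\Pi-Q)y+\mathbb E[a_0\xi_0]$. The price is therefore

$$\Pi\,\mathbb E\Lambda_0=Ky+\mathbb E[\bar\ell\,\xi_0],\qquad \xi_0\in\partial h(Z). \tag{18}$$

*Step 2: the value of the master fluctuates.* Choose $v\in\mathbb R^N$ with distinct entries, and put $r=\ell^\top v$ and $\bar r=\bar\ell^\top v$. For $h=0$ and $m=1$, the frozen solution at $v$ has master value $r$. For this solution, (11) gives $\langle D_0\Lambda_1,v\rangle=\langle\Lambda_1,\Lambda_1-\Lambda_0\rangle$. By stationarity,

$$v^\top Kv=\tfrac12\mathbb E\|\Lambda_1-\Lambda_0\|^2=\tfrac12\mathbb E\sum_{i\in\mathcal A_0}(v_i-r)^2.$$

On the other hand, the minimizer in (10) is $\zeta^\star=\bar r$, so

$$v^\top Kv=\mathbb E\sum_{i\in\mathcal A_0}(v_i-\bar r)^2.$$

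This quantity is positive because $\Pr(|\mathcal A_0|\ge2)>0$. The two identities are thus incompatible with $r=\bar r$ almost surely, and

$$\mathbb E(r-\bar r)^2>0. \tag{19}$$

*Step 3: passage to a large scale.* Choose a unit vector $e\in\mathbb R^m$ along which $h$ is not identically zero. The slopes $\gamma_\pm=\lim_{s\to\pm\infty}h(se)/s$ are finite, and Assumption 1(b) gives $\gamma_+>\gamma_-$. Let $\gamma(s)=\gamma_+$ for $s\ge0$ and $\gamma(s)=\gamma_-$ for $s<0$.

For $(\alpha,\beta)\in\mathbb R^2$, let $y$ be the profile with blocks $(\alpha+\beta v_i)e$, and set

$$\psi_R(\alpha,\beta)=R^{-1}(\Psi-\Psi_K)(Ry).$$

This function is the difference of a finite convex function and a quadratic. By (18), at almost every point,

$$\nabla\psi_R(\alpha,\beta)=\mathbb E'\big[(1,\bar r)\,e^\top\xi_0\big].$$

Here $\xi_0$ belongs to a frozen solution at $Ry$, and $\mathbb E'$ is the expectation restricted to the event $\mathcal A_0\ne\emptyset$. These gradients are bounded uniformly in $R$, $\alpha$ and $\beta$.

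For almost every $(\alpha,\beta)$, the variable $c=\alpha+\beta r$ is almost surely nonzero. On $\mathcal A_0\ne\emptyset$, (17) gives $\|Z-Rce\|\le Y$. Since $h$ is Lipschitz, the subgradient inequality yields

$$\pm\tfrac12Rc\,e^\top\xi_0\le h\big(Z\pm\tfrac12Rce\big)-h(Z)=\pm\tfrac12Rc\,\gamma(c)+o(R).$$

Thus $e^\top\xi_0\to\gamma(c)$ as $R\to\infty$ through the integers. By dominated convergence, $\nabla\psi_R$ converges almost everywhere and boundedly to

$$V(\alpha,\beta)=\mathbb E'\big[(1,\bar r)\,\gamma(\alpha+\beta r)\big].$$

Hence $V$ has zero curl in the sense of distributions.

*Step 4: the curl is not zero.* The field $\mathbb E'[(1,r)\gamma(\alpha+\beta r)]$ also has zero curl, since it is almost everywhere the gradient of the convex function $\mathbb E'[(\alpha+\beta r)\gamma(\alpha+\beta r)]$. Its difference with $V$ is $(0,W)$. Using $\mathbb E'(r-\bar r)=0$, we can write

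$$W(\alpha,\beta)=\mathbb E'\big[(r-\bar r)\big(\gamma(\alpha+\beta r)-\gamma(\alpha)\big)\big].$$

Zero curl means $\partial_\alpha W=0$. So, for almost every $\beta$, the function $W(\cdot,\beta)$ is almost everywhere constant. But $r$ and $\bar r$ are square integrable, so Fubini's theorem shows that $W(\cdot,\beta)$ is integrable, with

$$\int_{\mathbb R}W(\alpha,\beta)\,d\alpha=(\gamma_+-\gamma_-)\,\beta\,\mathbb E[(r-\bar r)r]=(\gamma_+-\gamma_-)\,\beta\,\mathbb E(r-\bar r)^2.$$

By (19), this is nonzero for $\beta\ne0$, whereas an integrable constant on $\mathbb R$ has integral zero. This contradiction completes the proof. □

## D. REFERENCES

[1] J. Matamoros, "Asynchronous online ADMM for consensus problems," in *Proc. IEEE ICASSP*, 2017.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2011.

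[3] H. Wang and A. Banerjee, "Online alternating direction method (longer version)," arXiv:1306.3721, 2013.

[4] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous distributed ADMM for large-scale optimization, Part I: Algorithm and convergence analysis," arXiv:1509.02597, 2015.

[5] H. Wang, S. Marella, and J. Anderson, "FedADMM: A federated primal-dual algorithm allowing partial participation," arXiv:2203.15104, 2022.

[6] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," in *Proc. IEEE CDC*, 2013.

[7] Y. Sun, L. Shen, and D. Tao, "A-FedPD: Aligning dual-drift is all federated primal-dual learning needs," in *Proc. NeurIPS*, 2024, arXiv:2409.18915.

[8] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, no. 3, 2016.

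[9] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *Proc. NeurIPS*, 2020.

[10] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," in *Proc. ALT*, 2022, arXiv:2109.03973.

[11] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, vol. 262, no. 1, 2012.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[13] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[14] M. N. Bùi and P. L. Combettes, "Integral resolvent and proximal mixtures," arXiv:2311.04790, 2023.

[15] F. Hanzely and P. Richtárik, "Federated learning of a mixture of global and local models," arXiv:2002.05516, 2020.
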